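# A Worst-Case Rank Barrier for Low-Rank Spectral Deferred Correction over Long Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDC-mBUG method of Li, Jiang and Cheng attains order $p$ for linear matrix differential equations while truncating with tolerance $Ch^{p+1}$ at its last correction level. We ask how well any truncation can control the rank under such tolerances. We consider normalized dissipative or norm-preserving operators, a large final time $T$, and steps $h$ that are small compared with $1/((1+C)T)$. The exact solution has rank $r$, nonzero singular values at least one, and time derivatives up to order $p+1$ bounded by $\delta\le C$. Put $\kappa=\delta T/C$.

Every deterministic truncation strategy that sees the source only at the nodes of past and current steps reaches rank at least $T^{-30}e^{c\kappa}-1$ on some equation with a rank-one solution. The equation depends on $h$. For small $\delta/C$ the exponent is sharp up to a constant factor: a new truncation, used with tighter intermediate tolerances, keeps the rank $O(r(1+\delta)^2e^{c'\kappa}\log(1/h))$. In contrast, hard and soft truncation reach rank $e^{cT}$ in the worst case, however small $\delta/C$ is, provided $h\le\delta/C$. Finally, we construct an equation independent of $h$ on which, for all sufficiently small $h$, hard truncation keeps rank one and soft truncation reaches rank $e^{cT}$. All examples have dimension exponential in $T$.

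## 1 Introduction

We study the ranks produced by high-order low-rank integrators for

$$X'(t)=F(X(t),t)=\mathcal AX(t)+G(t),\qquad \mathcal AX=\sum_{j=1}^sA_jXB_j^\top,\qquad 0\le t\le T. \tag{1.1}$$

Rank-adaptive methods for (1.1) include step truncation [14], the rank-adaptive basis update and Galerkin (BUG) method [6], and its merged variant mBUG [1]. Their truncation tolerances are usually taken proportional to the local error, which preserves the order of convergence but leaves the rank undetermined.

Li, Jiang and Cheng [12] combine mBUG with spectral deferred correction (SDC) [9]. Their error analysis applies to any truncation that respects a level-dependent schedule of tolerances. They observe numerically that soft thresholding controls the rank better than the truncated SVD on weakly dissipative and non-dissipative problems, and they propose other truncations as a topic for further study.

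Rank bounds are known for schemes with different tolerances. Building on [4], Bachmayr, Dolbeault and Sachsenmaier [2] bound the ranks of an iterative soft thresholding scheme by best approximation ranks, up to a factor $h^{-3}$. Tensors are treated in [3]. Dolbeault, Sachsenmaier and Zoccolan [8] obtain a factor $h^{-1}$ by recompressing at the scale of the global error. They show this factor to be needed through examples whose rank grows linearly in the number of steps. For tolerances at the scale of the local error, they record only an upper bound exponential in the number of steps. In quantum dynamics, Kim et al. [11] use the growth of the nuclear norm to show that ranks $e^{O(T)}$, times a polynomial in the inverse accuracy, suffice. That bound makes no use of a low rank of the exact solution.

These results leave open whether a good truncation with local tolerances can keep the numerical rank small when the exact rank is small. We show that in the worst case it cannot, and we find the correct exponent. Let $\delta$ bound the derivatives of the solution and let $C$ be the tolerance constant. The decisive parameter is

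$$\kappa=\frac{\delta T}{C}=\frac{\text{size of the global error}}{\text{tolerance per unit time}}.$$

Under the assumptions of Section 2.1, and for large $T$, we prove the following.

1. Every deterministic strategy that samples the source only at past and current nodes reaches rank $T^{-30}e^{c\kappa}-1$ on an $h$-dependent equation with a rank-one solution (Theorem 4.4).
2. For small $\delta/C$, a *damped truncation* achieves the exponent $O(\kappa)$ for solutions of exact rank $r$ with nonzero singular values at least one. Its rank depends only logarithmically on $h$ (Theorem 3.2).
3. In the ranges of $h$ specified in Theorem 4.5, thresholding has a worst-case exponent of at least $cT$, however small $\delta/C$ is.
4. On a fixed equation, and for all sufficiently small $h$, soft truncation can reach rank $e^{cT}$ while hard truncation keeps rank one (Theorem 4.6).

Several ingredients are borrowed. Hiding a perturbation between sampling points is standard in information-based complexity [10]. The reduction of a wave on a binary tree to a wave on a line appears in [7]. We measure rank growth through the nuclear norm, as in [11]. The damped truncation was suggested by absorbing layers with unbounded damping [5].

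Section 2 recalls the method and its local error. Section 3 introduces and analyzes the damped truncation. Section 4 contains the lower bounds, and Section 5 discusses what remains open.

## 2 Background review

Section 2.1 fixes the problem class and the admissible truncations. Section 2.2 describes the scheme.

### 2.1 Notations and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\sigma(Z)=(\sigma_j(Z))_j$ for the decreasing singular values. For sequences, $\|\cdot\|$ is the Euclidean norm. We use Weyl's inequality $\sigma_{r+j}(Z+Z')\le\sigma_j(Z)$ for $\operatorname{rank}Z'\le r$, and Mirsky's inequality $\|\sigma(Z)-\sigma(Z')\|\le\|Z-Z'\|$ [13].

Fix $P\ge1$ and put $p=P+1$. Unless stated otherwise, the positive constants $c,c',c_0$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $P$. We assume

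$$\sum_j\|A_j\|_2\|B_j\|_2\le1,\qquad \langle\mathcal AZ,Z\rangle\le0\quad\text{for all }Z. \tag{2.1}$$

The first condition fixes the unit of time. Thus $\mathcal A$ has norm at most one with respect to both $\|\cdot\|$ and $\|\cdot\|_*$, and $\|e^{t\mathcal A}Z\|\le\|Z\|$ for $t\ge0$.

The class $\mathcal P_r(T,\delta)$ consists of the problems (1.1), of any dimension, that satisfy (2.1) and whose solution $X\in C^{p+1}([0,T])$ obeys

$$\operatorname{rank}X(t)=r,\qquad\sigma_r(X(t))\ge1,\qquad\|X^{(j)}(t)\|\le\delta\quad(1\le j\le p+1).$$

Throughout, with $c_0$ sufficiently small,

$$0<\delta\le C,\qquad T\ge1,\qquad(1+C)hT\le c_0,\qquad\tau:=Ch^p,\qquad\kappa:=\delta T/C. \tag{2.2}$$

A *truncation* $\mathcal T_\varepsilon$ returns a matrix with $\|\mathcal T_\varepsilon(Z)-Z\|\le\varepsilon$. *Hard truncation* discards the singular values up to a threshold $\alpha$. *Soft truncation* replaces each $\sigma_j$ by $(\sigma_j-\alpha)_+$. As in [12], both take $\alpha$ as large as the tolerance permits.

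A *strategy* is any deterministic rule for performing the truncations. It may use all parameters, $\mathcal A$, $X(0)$, everything computed so far, and the values of $G$ at the nodes of past and current steps. This includes every truncation operator admitted in [12].

### 2.2 The SDC-mBUG method

Let $t_n=nh\le T$, let $Y_n$ be the numerical solution with $Y_0=X(0)$, and put $E_n=Y_n-X(t_n)$. Let $t_{n,0}<\dots<t_{n,P}$ be the Gauss–Lobatto nodes of $[t_n,t_{n+1}]$, and put $h_m=t_{n,m+1}-t_{n,m}$. The numbers $h_mw_{m,l}$ are the interpolatory quadrature weights for $[t_{n,m},t_{n,m+1}]$.

For $k=0,\dots,P$, the method starts from $X_0^{(k+1)}=Y_n$ and computes, for $m=0,\dots,P-1$,

$$\widehat X^{(k+1)}_{m+1}=X^{(k+1)}_m+R^{(k)}_m+h_m\Pi F\big(\widehat X^{(k+1)}_{m+1},t_{n,m+1}\big),\qquad X^{(k+1)}_{m+1}=\mathcal T_{Ch^{k+2}}\big(\widehat X^{(k+1)}_{m+1}\big). \tag{2.3}$$

For $k=0$ we set $R^{(0)}_m=0$ and $F^{(0)}_{m+1}=\mathcal T_{Ch}(F(X^{(1)}_m,t_{n,m}))$. For $k\ge1$,

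$$F^{(k)}_l=\mathcal T_{Ch^{k+1}}\big(F(X^{(k)}_l,t_{n,l})\big),\qquad R^{(k)}_m=\mathcal T_{Ch^{k+2}}\Big(h_m\Big[\sum_lw_{m,l}F^{(k)}_l-F^{(k)}_{m+1}\Big]\Big).$$

Here $\Pi Z=\widehat U\widehat U^\top Z\widehat V\widehat V^\top$. The orthonormal bases $\widehat U,\widehat V$ span exactly the sums of the column and row spaces of $X^{(k+1)}_m$, $F^{(k)}_{m+1}$ and $R^{(k)}_m$. For $k=0$, the K- and L-steps add the column space of $Z_K$ and the row space of $Z_L$, where

$$Z_K=X^{(1)}_m+h_mF(Z_K,t_{n,m+1})VV^\top,\qquad Z_L=X^{(1)}_m+h_mUU^\top F(Z_L,t_{n,m+1}), \tag{2.4}$$

and $U,V$ come from the reduced SVD of $X^{(1)}_m$. Finally, $Y_{n+1}=X_P^{(p)}$. We call the truncation of $\widehat X^{(p)}_P$ the *last truncation*. Its tolerance is $h\tau$.

The following is the local error estimate of [12], with the dependence of the constant made explicit.

**Lemma 2.1 (Local error).** Let $h\le1/2$ and $C\ge0$. Let $y$ solve (1.1) with $y(t_n)=Y_n$, and suppose $\|y''\|,\|y^{(p+1)}\|\le D$ on $[t_n,t_{n+1}]$. There is $\Lambda\ge3$, depending only on $P$, such that for any truncations and $1\le k\le p$,

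$$\|X^{(k)}_m-y(t_{n,m})\|,\ \|\widehat X^{(k)}_m-y(t_{n,m})\|\le\tfrac\Lambda3(C+D)h^{k+1}.$$

*Proof.* Write $y_m=y(t_{n,m})$ and $r_m=y_{m+1}-y_m-h_my'_{m+1}$. For every $\widetilde F$ in the range of $\Pi$, (2.3) gives

$$\begin{aligned}\widehat X^{(k+1)}_{m+1}-y_{m+1}={}&\big(X^{(k+1)}_m-y_m\big)+\big(R^{(k)}_m-r_m\big)\\&+h_m(I-\Pi)\big(\widetilde F-y'_{m+1}\big)+h_m\Pi\mathcal A\big(\widehat X^{(k+1)}_{m+1}-y_{m+1}\big).\end{aligned} \tag{2.5}$$

Take $\widetilde F=F^{(k)}_{m+1}$. For $k=0$ we have $\|r_m\|\le Dh^2$ and $\|\widetilde F-y'_{m+1}\|\le(C+D)h+\|X^{(1)}_m-y_m\|$.

For $1\le k\le P$, the estimate at level $k$ gives $\|F^{(k)}_l-y'_l\|\lesssim(C+D)h^{k+1}$. The quadrature error for $y'$ is $O(Dh^{P+2})$, so $\|R^{(k)}_m-r_m\|\lesssim(C+D)h^{k+2}$.

In both cases, absorb the last term of (2.5) on the left, add the truncation error $Ch^{k+2}$, and use induction on $m$. ∎

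Since $y(t)=X(t)+e^{(t-t_n)\mathcal A}E_n$, we may take $D=\delta+\|E_n\|$ on $\mathcal P_r(T,\delta)$. By (2.2), $\Lambda\tau T\le C$. Induction therefore gives, for every strategy,

$$E_{n+1}=e^{h\mathcal A}E_n+\xi_n,\qquad\|\xi_n\|\le\Lambda h\tau,\qquad\|E_n\|\le\Lambda\tau t_n. \tag{2.6}$$

## 3 Damped truncation

We define the new truncation in Section 3.1 and prove its error and rank bounds in Section 3.2.

### 3.1 The truncation operator

The flow can spread an error over many singular values, but it increases the nuclear norm by at most a factor $e^t$ in time $t$. We damp the error while it spreads, so that it is removed within time $O(\kappa)$. Put

$$M=2\Lambda\delta Th^p,\qquad\Gamma=32M/\tau=64\Lambda\kappa,\qquad\rho_0=12(1+\delta)\sqrt r\,M,\qquad\rho_1=\rho_0e^{2\Gamma},$$

$$b=3h\rho_1,\qquad q=\lceil(48\rho_1/\tau)^2\rceil,\qquad i_h=\lceil\log_2(1/h)\rceil.$$

Define

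$$d_u(Q)=\min\{\|Q-Q_0\|:\|Q_0\|_*\le\rho_0e^{2u}\},\qquad\Theta_i(Q)=\sum_{j>iq}\sigma_j(Q).$$

Let $\mathcal K$ be the set of matrices $Q$ with

$$d_u(Q)\le M(1-u/\Gamma)^2\quad(0\le u\le\Gamma), \tag{3.1}$$

$$\Theta_i(Q)\le2^{i_h-i}b\quad(0\le i\le i_h),\qquad\Theta_{i_h+1}(Q)=0. \tag{3.2}$$

Both conditions depend only on the singular values and are preserved when these decrease. Condition (3.1) implies $\|Q\|_*\le\rho_1$, and (3.2) implies $\operatorname{rank}Q\le(i_h+1)q$.

The *damped truncation* of $Z$ keeps the singular vectors and the first $r$ singular values. It replaces $(\sigma_{r+j}(Z))_{j\ge1}$ by the nearest sequence $\sigma(Q)$ with $Q\in\mathcal K$ and $\sigma_j(Q)\le\sigma_{r+j}(Z)$ for all $j$. This is a convex problem for the ordered singular values. If the resulting change exceeds $h\tau$, hard truncation is used instead. The operator thus respects the tolerance and never increases the rank.

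### 3.2 Theoretical analysis

The main point is that a perturbed time step leaves $\mathcal K$ by less than the tolerance.

**Lemma 3.1 (Approximate invariance).** Let $Q\in\mathcal K$, $\|Q\|\le M$ and $\|B\|_*\le h\rho_0$. Then $Q'=e^{h\mathcal A}Q+B$ is within distance $h\tau/2$ of $\mathcal K$.

*Proof.* We restore (3.1) and (3.2) in turn, each at cost at most $h\tau/4$.

*Condition (3.1).* Put $a=h/\Gamma$. Since $\|B\|_*\le\rho_0$, we have $d_u(Q')\le M$ for all $u\ge0$. For $u\ge h$, the inequality $e^h+h\le e^{2h}$ gives $d_u(Q')\le d_{u-h}(Q)$. Hence

$$d_u(Q')\le M\min\{1,\,1-u/\Gamma+a\}^2\qquad(0\le u\le\Gamma). \tag{3.3}$$

Write $\sigma=\sigma(Q')$. For $i\ge0$, let $\alpha_i\in[0,\infty]$ be maximal with $\|\min(\sigma,\alpha_i)\|\le4^{-i}M$. Obtain $Q''$ from $Q'$ by replacing $\sigma_j$ with

$$\sigma''_j=\Big(\sigma_j-\sum_{i\ge0}2^{i+2}a\min(\sigma_j,\alpha_i)\Big)_+.$$

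The cost is at most $\sum_i2^{i+2}a\,4^{-i}M=8aM=h\tau/4$.

Fix $u$ and write $d_u(Q')=Mz^2$ with $0\le z\le1$. If $z=0$, then $d_u(Q'')=0$. Otherwise choose $i$ with $2^{-i-1}<z\le2^{-i}$. Projection onto a nuclear norm ball is soft thresholding, so there is $\alpha\ge0$ with

$$\sum_j(\sigma_j-\alpha)_+\le\rho_0e^{2u},\qquad\|\min(\sigma,\alpha)\|=Mz^2.$$

Then $\alpha\le\alpha_i$ and $2^{i+2}a\ge2a/z$. Consequently,

$$\sigma''_j\le(\sigma_j-\alpha)_++(1-2a/z)_+\min(\sigma_j,\alpha).$$

With (3.3), this yields

$$d_u(Q'')\le(1-2a/z)_+Mz^2\le M(z-a)_+^2\le M(1-u/\Gamma)^2.$$

*Condition (3.2).* We have $\|Q'-Q\|_*\le2h\rho_1+h\rho_0\le b$. The quantity $\Theta_i$ is the nuclear distance to the matrices of rank at most $iq$. Therefore $\Theta_i(Q'')\le\Theta_i(Q')\le\Theta_i(Q)+b$.

First delete the singular values of $Q''$ with index greater than $(i_h+1)q$. Their sum is at most $b$, and each is at most $\Theta_{i_h}(Q'')/q\le2b/q$. The cost is at most $b\sqrt{2/q}$.

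If an inequality in (3.2) still fails, let $i$ be the largest index at which it does. Then $i\ge1$, because $\|Q''\|_*\le\rho_1\le2^{i_h}b$. Let $\Theta>2^{i_h-i}b\ge b$ be the current value of $\Theta_i$, and multiply the singular values of index greater than $iq$ by $1-b/\Theta$. This lowers $\Theta_0,\dots,\Theta_i$ by $b$ and restores (3.2).

Each modified value was at most $\Theta_{i-1}/q\le3\Theta/q$, so this costs at most $b\sqrt{3/q}$. The two operations together cost at most $4b/\sqrt q\le h\tau/4$, and they preserve (3.1). ∎

**Theorem 3.2 (Rank control by damped truncation).** Assume (2.2) and $\delta\le C/(2\Lambda)$. Use the damped truncation as the last truncation of each step. Let all other truncations obey the tolerances of Section 2.2 with $\delta$ in place of $C$. Then, on $\mathcal P_r(T,\delta)$ and for all $t_n\le T$,

$$\|E_n\|\le2\Lambda\delta t_nh^p,\qquad\operatorname{rank}Y_n\lesssim r(1+\delta)^2e^{c'\kappa}\log(1/h).$$

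*Proof.* We prove by induction that the error bound holds and that $Y_n=\bar Y+Q$, with $\bar Y$ a best rank-$r$ approximation of $Y_n$ and $Q\in\mathcal K$. The rank is then at most $r+(i_h+1)q$. This gives the stated bound, because $\rho_1/\tau=24\Lambda(1+\delta)\sqrt r\,\kappa e^{128\Lambda\kappa}$.

The case $n=0$ is clear. For the induction step, write $X=X(t_n)$, $X_+=X(t_{n+1})$ and $Z=\widehat X_P^{(p)}$. We have $\|Q\|\le\|E_n\|\le M\le\delta$. Lemma 2.1 with tolerance constant $\delta$ gives

$$Z=X_++e^{h\mathcal A}E_n+\xi,\qquad\|\xi\|\le\Lambda\delta h^{p+1}\le h\tau/2. \tag{3.4}$$

*The tail of $Z$.* Let $\dagger$ denote the pseudoinverse, and put

$$\Omega_1=I+(X_+-X)X^\dagger,\qquad\widetilde X=\Omega_1X=X_+X^\dagger X,\qquad\Omega_2=I+\widetilde X^\dagger(X_+-\widetilde X).$$

Both $\|\widetilde X-X\|$ and $\|X_+-\widetilde X\|$ are at most $h\delta\le1/2$. Hence $\sigma_r(\widetilde X)\ge1/2$, and $\widetilde X$ has the same column space as $X_+$. It follows that

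$$\Omega_1X\Omega_2=X_+,\qquad\|\Omega_1-I\|_2\le h\delta,\qquad\|\Omega_2-I\|_2\le2h\delta.$$

The matrix $\bar E=\bar Y-X$ has rank at most $2r$ and norm at most $2M$, so $\|\bar E\|_*\le3\sqrt r\,M$. Now (3.4) becomes

$$Z=\Omega_1\bar Y\Omega_2+\big(e^{h\mathcal A}Q+B\big)+\xi,\qquad B=e^{h\mathcal A}\bar E-\Omega_1\bar E\Omega_2,$$

where $\|B\|_*\le(2h+4h\delta)\|\bar E\|_*\le h\rho_0$.

By Lemma 3.1, there is $\widetilde Q\in\mathcal K$ within distance $h\tau$ of $e^{h\mathcal A}Q+B+\xi$. The matrix $\Omega_1\bar Y\Omega_2$ has rank at most $r$. By the inequalities of Weyl and Mirsky, the sequence $\min\{\sigma_{r+j}(Z),\sigma_j(\widetilde Q)\}$ is within $h\tau$ of $(\sigma_{r+j}(Z))_j$. It is feasible in the definition of the damped truncation. Thus the fallback to hard truncation is not used, and the tail of $Y_{n+1}$ lies in $\mathcal K$.

*The error.* Put $\widehat E=Z-X_+$ and $\Delta=Z-Y_{n+1}$. Let $\Pi_L,\Pi_R$ project onto the orthogonal complements of the first $r$ left and right singular vectors of $Z$. Then $\Delta=\Pi_L\Delta\Pi_R$ and $\langle Z,\Delta\rangle\ge\|\Delta\|^2$.

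The best rank-$r$ approximation of $Z$ is within $2\|\widehat E\|$ of $X_+$. Hence $\|\Pi_LX_+\|,\|X_+\Pi_R\|\le2\|\widehat E\|$, and

$$\|\Pi_LX_+\Pi_R\|=\|(\Pi_LX_+)X_+^\dagger(X_+\Pi_R)\|\le4\|\widehat E\|^2.$$

Therefore

$$\|E_{n+1}\|^2=\|\widehat E-\Delta\|^2\le\|\widehat E\|^2+2\langle X_+,\Delta\rangle\le(1+8h\tau)\|\widehat E\|^2.$$

By (3.4), $\|\widehat E\|\le2\Lambda\delta t_nh^p+\Lambda\delta h^{p+1}\le M$. Since $8\tau T\le1$, we have $4h\tau M\le\Lambda\delta h^{p+1}$. Thus $\|E_{n+1}\|\le2\Lambda\delta t_{n+1}h^p$. ∎

## 4 Lower bounds

All examples use one family of operators, constructed in Section 4.1. Section 4.2 treats arbitrary strategies, Section 4.3 treats thresholding, and Section 4.4 compares hard and soft truncation. Throughout, $T$ is sufficiently large and $t_*$ is the last grid point in $[0,T/2]$, so $t_*\ge T/3$.

### 4.1 The test equations

Let $J=\lceil2T\rceil$. Index rows and columns by a symbol $*$, the integers $-J,\dots,-1$, and the words of length at most $J$ in two letters $\mathsf a,\mathsf b$. Identify the empty word with $0$. Define

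$$Ne_d=e_{d+1}\quad(-J\le d<0),\qquad S_ie_w=e_{wi}\quad(|w|<J,\ i=\mathsf a,\mathsf b),$$

and let $N$ and $S_i$ vanish on the remaining basis vectors. For $0<\beta\le2/5$, put

$$\mathcal AZ=\mathcal A_0Z+\frac{\beta}{2\sqrt2}\sum_{i=\mathsf a,\mathsf b}\big(S_iZS_i^\top-S_i^\top ZS_i\big),\qquad\mathcal A_0Z=\frac\beta2(N-N^\top)Z. \tag{4.1}$$

This operator is skew-symmetric and has five sparse terms. It satisfies (2.1), since $\beta(1+\sqrt2)\le1$. The matrices

$$H_*=e_*e_0^\top,\qquad H_d=e_de_0^\top\ \ (-J\le d\le0),\qquad H_d=2^{-d/2}\sum_{|w|=d}e_we_w^\top\ \ (1\le d\le J)$$

are orthonormal. With $H_{\pm(J+1)}=0$, they satisfy

$$\mathcal AH_*=0,\qquad\mathcal AH_d=\tfrac\beta2(H_{d+1}-H_{d-1}). \tag{4.2}$$

Thus $\mathcal A$ acts as a centered difference for advection in $d$. A wave has rank one while it is supported in $d\le0$, and exponentially growing rank once it enters $d>0$.

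Every nonzero element of $\mathcal C=\operatorname{span}\{H_*,H_{-J},\dots,H_0\}$ has rank one. We specify a problem by a smooth curve $X(t)\in\mathcal C$ and set $G=X'-\mathcal AX$. For $Z\in\mathcal C$,

$$F(Z,t)=F_0(Z,t)+\tfrac\beta2\langle Z-X(t),H_0\rangle H_1,\qquad F_0(Z,t):=X'(t)+\mathcal A_0(Z-X(t))\in\mathcal C. \tag{4.3}$$

We will use the following implication:

$$0\ne X_m^{(k+1)}\in\mathcal C\ \text{ and }\ F_{m+1}^{(k)},R_m^{(k)}\in\mathcal C\quad\Longrightarrow\quad\operatorname{range}\Pi\subset\mathcal C. \tag{4.4}$$

For $k\ge1$ this is immediate. For $k=0$, the projections in (2.4) preserve $\mathcal C$ and annihilate $H_1$. So $Z_K$ and $Z_L$ lie in $\mathcal C$, and they are the same for $F$ as for $F_0$.

A *packet* is a smooth curve $W:[0,T]\to\operatorname{span}\{H_d:|d|\le J\}$ with $\|W\|\le1$ and $\|W'-\mathcal AW\|\le T^{-2}$.

**Lemma 4.1 (Transport of the error).** Suppose $X(t)\in\mathcal C$ and (2.6) holds. For a packet $W$, put $\pi_n=\langle E_n,W(t_n)\rangle$.

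(i) We have $|\pi_{n+1}-\pi_n|\le|\langle\xi_n,W(t_{n+1})\rangle|+\Lambda h\tau/T\le2\Lambda h\tau$.

(ii) If $|\pi_n|\ge2\Lambda\tau$ and $W(t_n)$ is within $1/T$ of $\operatorname{span}\{H_d:d\ge D\}$ for some $D\ge1$, then $1+\operatorname{rank}Y_n\ge2^D/T^2$.

*Proof.* Part (i) follows from (2.6), because $e^{h\mathcal A}$ is orthogonal and $\|W(t_{n+1})-e^{h\mathcal A}W(t_n)\|\le hT^{-2}$.

For (ii), let $\overline W$ be the projection of $W(t_n)$ onto the stated span. The matrices $H_d$, $d\ge1$, are diagonal with disjoint supports, so $\|\overline W\|_2\le2^{-D/2}$. Hence

$$\Lambda\tau\le|\langle E_n,\overline W\rangle|\le\|E_n\|_*\,2^{-D/2}\le(1+\operatorname{rank}Y_n)^{1/2}\Lambda\tau T\,2^{-D/2}.\qquad∎$$

**Lemma 4.2 (A wave invisible at the nodes).** Let $V:[0,T]\to\operatorname{span}\{H_d:d<0\}$ be smooth, with $\|V^{(j)}\|\le1$ for $0\le j\le p+1$, and with $\|V'-\mathcal AV\|\le1/T$ on $[0,t_*]$. For some $\gamma\in(0,1]$ depending only on $P$, there is a problem in $\mathcal P_1(T,\delta)$ with $X(t)\in\mathcal C$ such that

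$$X(0)=H_*,\qquad X(t_*)=H_*+\gamma\delta h^pt_*V(t_*),\qquad G=0\text{ at all nodes in }[0,t_*].$$

Moreover, $\|X^{(j)}(t)\|\lesssim\tau T$ for $t\ge t_*+h$ and $1\le j\le p+1$.

*Proof.* Put $x(t)=\gamma\delta h^ptV(t)$ and $g=x'-\mathcal Ax$. Then $g(t)\in\operatorname{span}\{H_d:d\le0\}$, and $\|g\|\le2\gamma\delta h^p$ on $[0,t_*]$.

Choose a smooth $\psi$ with $\psi(0)=0$ and $\psi'(0)=1$, supported within half the smallest spacing of the Lobatto nodes of $[0,1]$. Define

$$X(t)=H_*+x(t)-\sum_{\theta}h\,\psi\Big(\frac{t-\theta}h\Big)g(\theta),$$

where $\theta$ runs over the distinct nodes in $[0,t_*]$. At each such node, $X=H_*+x$ and $X'=x'-g=\mathcal AX$.

The $j$-th derivative of the sum is $O(\gamma\delta h^{p+1-j})$, and that of $x$ is $O(\gamma\delta h^pT)$. For small $\gamma$, their total is at most $\delta$ when $j\le p+1$. The sum vanishes for $t\ge t_*+h$. Finally, $X-H_*\perp H_*$ gives $\sigma_1(X)\ge1$. ∎

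To cover the full range of $\kappa$, we need a packet that has only logarithmic width when it crosses $d=0$.

**Lemma 4.3 (A narrow packet).** Let $\beta=2/5$ and $\ell=\lceil40\log T\rceil$. There is a packet $W$ whose projection $V$ onto $\operatorname{span}\{H_d:d<0\}$ satisfies the hypotheses of Lemma 4.2 and $\|V(t_*)\|^2\ge1/2$. For $0\le t\le T-t_*$, the matrix $W(t_*+t)$ is within $1/T$ of $\operatorname{span}\{H_d:d\ge t/5-\ell-1\}$.

*Proof.* Define $u_d(t)$, $d\in\mathbb Z$, by

$$\sum_du_d(t)z^d=U(z,t):=\Big(\frac{1+z}{2z}\Big)^\ell\exp\Big(\frac t5\big(z-z^{-1}\big)\Big).$$

Then $u_d'=\frac\beta2(u_{d-1}-u_{d+1})$. The norm $\nu=\|u(t)\|$ is constant, and $\|u^{(j)}\|\le\nu$ for all $j$. The $\ell+1$ nonzero entries of $u(0)$ sum to one, so $\nu\ge(\ell+1)^{-1/2}$. Set

$$W(t_*+t)=\nu^{-1}\sum_{|d|\le J}u_d(t)H_d.$$

For $|t|\le T$, we estimate $u_d=\frac1{2\pi i}\oint U(z,t)z^{-d-1}\,dz$ in three regions. The exponential factor has modulus $\exp\big(\frac t5(|z|-|z|^{-1})\cos\arg z\big)$.

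- **$|d|\ge J$.** The circles $|z|=2$ and $|z|=1/2$ give $|u_d|\le(3/2)^\ell e^{0.3T}2^{-|d|}$.
- **$t\le0$ and $d\ge-1$.** Join the left half of $|z|=1$ to the right half of $|z|=2$ along the imaginary axis. On this contour $|(1+z)/(2z)|\le3/4$, and the other factors have modulus at most one. Thus $|u_d|\le2(3/4)^\ell$.
- **$t\ge0$ and $d\le t/5-\ell-1$.** Join the arc $|z|=1$, $|\arg z|\ge\pi/3$, to the arc $|z|=1/2$, $|\arg z|\le\pi/3$, by radial segments. Here $|1+z|\le\sqrt3$. Since $|z|^{-1}-|z|\ge2\log|z|^{-1}$, the exponential factor has modulus at most $|z|^{t/5}$. Thus $|u_d|\le(\sqrt3/2)^\ell$.

For large $T$, all three bounds are at most $\nu T^{-5}$. By (4.2), $W'-\mathcal AW$ involves only $u_{\pm(J+1)}$, and $V'-\mathcal AV$ involves only $u_{-J-1},u_{-1},u_0$. This proves the residual bounds. The third estimate, summed over at most $2J+1$ indices, gives the localization. Finally, $u(0)$ is supported in $[-\ell,0]$ with $u_0(0)=2^{-\ell}$, so $\|V(t_*)\|^2\ge1/2$. ∎

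We also need wide packets. Fix $\varphi\in C_c^\infty(-2,-1)$ with $\int\varphi^2=1/2$. For a width $\omega\ge1$, put

$$\Phi_j(x)=(-1)^j\omega^{-1/2}\sum_d\varphi^{(j)}\Big(\frac{d-x}\omega\Big)H_d.$$

This matrix is supported in $x-2\omega<d<x-\omega$, which will always lie well inside $[-J,J]$. Taylor's formula and convergence of Riemann sums give, uniformly in $x$,

$$\Phi_j'=\frac{\Phi_{j+1}}\omega,\qquad\mathcal A\Phi_j=\beta\Phi_j'+O(\omega^{-3}),\qquad\langle\Phi_i,\Phi_j\rangle\xrightarrow[\omega\to\infty]{}(-1)^{i+j}\!\int\varphi^{(i)}\varphi^{(j)}. \tag{4.5}$$

In particular, $\Phi_0(\beta t+x_0)$ is a packet when $\omega\ge T^{3/4}$ and $T$ is large.

### 4.2 Arbitrary truncation strategies

**Theorem 4.4 (Rank barrier).** Assume (2.2), with $T$ sufficiently large in terms of $P$. There are two problems in $\mathcal P_1(T,\delta)$, depending on $h$ and sharing the operator (4.1), such that every strategy satisfies

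$$1+\max_n\operatorname{rank}Y_n\ge T^{-30}e^{c\kappa}$$

on at least one of them.

*Proof.* Take $W,V$ from Lemma 4.3, and apply Lemma 4.2 to $V$ and $-V$. The two problems have the same initial value and the same source at all nodes in $[0,t_*]$. A strategy therefore computes the same matrix at $t_*$ for both. Their exact solutions satisfy

$$\langle X^+(t_*)-X^-(t_*),W(t_*)\rangle=2\gamma\delta h^pt_*\|V(t_*)\|^2\ge\gamma\kappa\tau/3.$$

So $|\pi_n|\ge\gamma\kappa\tau/6$ at $t_n=t_*$ for one of them.

Put $D=\gamma\kappa/(60\Lambda)-\ell-2$. We claim that $1+\max_n\operatorname{rank}Y_n\ge2^D/T^2$. This is trivial if $D<1$. Otherwise, let $t$ be $\gamma\kappa/(12\Lambda)-1$ rounded down to a multiple of $h$. Since $\kappa\le T$, we have $t_*+t\le T$. Lemma 4.1(i) gives $|\pi_n|\ge2\Lambda\tau$ at $t_n=t_*+t$. Also $t/5-\ell-1\ge D$, so Lemma 4.1(ii) proves the claim.

Since $40\log2<28$, the theorem follows for large $T$. ∎

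*Remark 4.1.* Let $\mathcal R$ be the worst-case rank on $\mathcal P_1(T,\delta)$, minimized over all strategies. Under (2.2), for large $T$ and $\delta\le C/(2\Lambda)$, Theorems 3.2 and 4.4 give

$$T^{-30}e^{c\kappa}-1\ \le\ \mathcal R\ \lesssim\ (1+\delta)^2e^{c'\kappa}\log(1/h).$$

Suppose $\delta$ and $\log(1/h)$ are polynomially bounded in $T$. Then $\mathcal R$ is polynomially bounded in $T$ if and only if $C$ is at least of order $\delta T/\log T$.

### 4.3 Thresholding strategies

We call a truncation *thresholding* if

$$\|Z-\mathcal T_\varepsilon(Z)\|_2\le\sigma_k(Z)\qquad\text{whenever }k=\operatorname{rank}\mathcal T_\varepsilon(Z)\ge1.$$

Hard and soft thresholding have this property for every choice of threshold.

**Theorem 4.5 (Thresholding misses the optimal exponent).** Assume (2.2). In each of the following cases there is a problem in $\mathcal P_1(T,\delta)$, depending on $h$ and with operator (4.1), for which $\max_n\operatorname{rank}Y_n\ge e^{cT}$. The constant $c$ depends only on $P$.

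(a) All truncations are hard, or all are soft, with the tolerances of Section 2.2. Here $h\le\delta/C$, and $T$ is sufficiently large in terms of $P$.

(b) Only the last truncation of each step is performed, by any thresholding strategy with tolerance $Ch^{p+1}$. Here $h\ge e^{-\sqrt T}$, and $T$ is sufficiently large in terms of $P$ and $\delta/C$.

*Proof of (a).* Take $W,V$ from Lemma 4.3, and let $X(t)=H_*+\frac\tau8tV(t)$. This lies in $\mathcal P_1(T,\delta)$, because $\tau T\le c_0\delta$. On $[0,t_*]$ we have $\|G\|\le\tau/4$ and $G\perp H_*$.

Suppose $Y_n=aH_*$ with $a\ge1/2$ and $t_{n+1}\le t_*$. We show by induction on $m$ that $0\ne X_m^{(1)}\in\mathcal C$ and $\|\mathcal AX_m^{(1)}\|\le2mh\tau$. These properties give $\|F(X_m^{(1)},t)\|\le\tau$ throughout the step, so $F^{(0)}_{m+1}=0$. By (4.4) and (2.3), $\widehat X^{(1)}_{m+1}\in\mathcal C$ and $\|\widehat X^{(1)}_{m+1}-X^{(1)}_m\|\le2h\tau$. The norms stay above $1/2-P(2h\tau+Ch^2)>1/4$, so truncation multiplies this matrix by a number in $(0,1]$. This completes the induction.

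It follows that all $F^{(1)}_l$ and $R^{(1)}_m$ vanish. At the second level, $\Pi$ therefore projects onto $\mathbb RH_*$, where $\Pi F=0$. All stage values are positive multiples of $H_*$, and the same argument applies at each later level. Hence $Y_{n+1}=a'H_*$ with $a'\ge a-Ph\tau$. Since $P\tau T\le1/2$, this continues up to $t_*$.

At that time $|\pi_n|=\frac\tau8t_*\|V(t_*)\|^2\ge\tau T/48$. The end of the proof of Theorem 4.4, with $T/48$ in place of $\gamma\kappa/6$, proves (a).

*Proof of (b).* We send several packets into the tree in succession. The leading packet keeps the threshold too small to affect those behind it.

Let $\beta=2/5$, $\omega=T^{3/4}$ and $\mu=\lceil(C/\delta)^2\rceil$. For $0\le i<\mu$, put

$$W_i(t)=\Phi_0\big(\beta(t-t_*)-2i\omega\big),\qquad D_i(t)=\beta(t-t_*)-(2i+2)\omega.$$

The packet $W_i$ is supported in $D_i<d<D_i+\omega$, so the supports are disjoint. Apply Lemma 4.2 to the projection of $\mu^{-1/2}\sum_i\pm W_i$ onto $d<0$. Its hypotheses follow from (4.5).

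The numerical solution at $t_*$ does not depend on the signs, and $\|W_i\|^2\ge1/3$. We can therefore choose the signs so that, at $t_n=t_*$ and for every $i$,

$$|\langle E_n,W_i(t_*)\rangle|\ge a\tau,\qquad a=\frac{\gamma\kappa}{9\sqrt\mu}.$$

Note that $\gamma T/9\le\mu a\le T/6$. Let $t^0$ be the first grid point with $D_{\mu-1}(t^0)\ge\omega$, so $t^0-t_*=O(\mu\omega)$. Let $\lambda$ be $a/(8\Lambda)$ rounded down to a multiple of $h$. The windows $I_i=(t^0+i\lambda,\,t^0+(i+1)\lambda]$, $0\le i<\mu$, lie in $[0,T]$. We prove by induction on $i$ that

$$1+\operatorname{rank}Y_n\ge2^{D_i(t_n)}/T^2\qquad(t_n\in I_i). \tag{4.6}$$

First suppose (4.6) holds for some $i$. Take $t_n\in I_i$ and $j>i$. Let $Z$ be the matrix that was truncated to $Y_n$, and let $k=\operatorname{rank}Y_n$. Since $X(t_n)$ has rank one,

$$\|Z-Y_n\|_2\le\sigma_k(Z)\le\frac{\|Z-X(t_n)\|}{\sqrt{k-1}}\lesssim\tau T^2\,2^{-D_i(t_n)/2}.$$

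The packet $W_j(t_n)$ is supported in $0<d<D_i(t_n)-\omega$, so $\|W_j(t_n)\|_*\lesssim2^{(D_i(t_n)-\omega)/2}$. Using $h\ge e^{-\sqrt T}$, we obtain

$$|\langle Z-Y_n,W_j(t_n)\rangle|\lesssim\tau T^22^{-\omega/2}\le h\tau/T.$$

The rest of $\xi_{n-1}$ is the local error of the scheme without truncations. Lemma 2.1, with zero tolerances and $D\lesssim\tau T$, bounds it by $O(\tau Th^{p+1})=O(h\tau/T)$. By Lemma 4.1(i), the pairing of the error with $W_j$ changes by $O(h\tau/T)$ in each step ending in $I_i$.

Now assume (4.6) for all $i<j$, where $j\ge0$. The pairing with $W_j$ changes by $O(\mu\omega\tau)$ between $t_*$ and $t^0$, by $O(\tau)$ over all earlier windows, and by at most $2\Lambda\tau\lambda\le a\tau/4$ within $I_j$. For fixed $\delta/C$, the number $a$ is proportional to $T$. So for large $T$ the modulus of the pairing stays above $a\tau/2\ge2\Lambda\tau$ throughout $I_j$. Lemma 4.1(ii) gives (4.6) for $j$.

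At the end of the last window, $D_{\mu-1}\ge\beta\mu\lambda\gtrsim T$, with a constant depending only on $P$. This proves (b). ∎

*Remark 4.2.* For $\delta\le C/(2\Lambda)$, Theorem 3.2 applies to the configuration in (b). Replacing the thresholding by the damped truncation then gives rank $O((1+\delta)^2\sqrt T\,e^{c'\delta T/C})$. When $\delta/C$ is small, this is an exponential improvement at the same tolerance.

### 4.4 Soft versus hard truncation

The preceding equations depend on $h$. The next one does not, and its large rank is caused by soft truncation itself.

**Theorem 4.6 (Soft truncation can be exponentially worse).** Fix $P$ and $C>0$. For every sufficiently large $T$ there is a problem in $\mathcal P_1(T,\delta)$, with $\delta\lesssim1/T$ and operator (4.1), that has the following properties for all sufficiently small $h$, with the tolerances of Section 2.2.

(a) If all truncations are hard, then $\operatorname{rank}Y_n=1$ for all $n$.

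(b) If all truncations are soft, then $\max_n\operatorname{rank}Y_n\ge e^{cT}$.

*Proof.* We will choose $\beta\le1/(4\Lambda)$ in terms of $P$, then take $T$ large, and finally take $h$ small. Implicit constants do not depend on $\beta$. The symbol $o(\cdot)$ refers to $h\to0$ at fixed $T$, uniformly in $n$.

*The equation.* Put $\lambda=T/(100\Lambda)$, $\omega=\beta\lambda$ and $W_j(t)=\Phi_j(\beta(t-T/2))$. By (4.5),

$$W_j'=W_{j+1}/\lambda,\qquad\|\mathcal AW_j\|\lesssim1/T,\qquad\|W_j'-\mathcal AW_j\|\le T^{-2}\qquad(j=0,1,2). \tag{4.7}$$

For $t\le T/2$ these matrices are supported in $d<-\omega$, so (4.7) also holds with $\mathcal A_0$.

Fix a smooth $\vartheta$ with bounded derivatives, $\vartheta'>0$, $\vartheta<1$, and $\vartheta(x)=x$ for $x\le0$. Define

$$X(t)=2W_0\Big(\frac T2+\lambda\,\vartheta\Big(\frac{t-T/2}\lambda\Big)\Big).$$

Then $X(t)\in\mathcal C$, $\|X\|\ge1$, and $\|X^{(j)}\|\lesssim T^{-j}$ for $1\le j\le p+1$. For large $T$ these derivatives are bounded by $C$, so (2.6) holds. By (4.5), $W_1$ and $W_2$ are linearly independent. Hence neither $X'$ nor $X''$ vanishes on $[0,T]$.

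*Steps that stay in $\mathcal C$.* Call step $n$ *good* if $Y_n\in\mathcal C$ and $\beta|\langle E_n,H_0\rangle|\le\tau/2$. We claim that in a good step, each input of a truncation with tolerance $\varepsilon$ has the form

$$Z_0+\zeta H_1,\qquad Z_0\in\mathcal C,\quad\|Z_0\|>\varepsilon,\quad|\zeta|\le\varepsilon/2. \tag{4.8}$$

Such a matrix has the singular values $\|Z_0\|$, $|\zeta|/\sqrt2$, $|\zeta|/\sqrt2$. Hard truncation returns $Z_0$. Soft truncation returns

$$Z_0-\alpha Z_0/\|Z_0\|,\qquad\alpha=(\varepsilon^2-\zeta^2)^{1/2}\in[\varepsilon/2,\varepsilon]. \tag{4.9}$$

We verify (4.8) in the order of computation. By (4.3) and (4.4), only values of $F$ can have $\zeta\ne0$. For $F(X^{(k)}_m,t_{n,m})$ with $1\le k\le P$, Lemma 2.1 gives

$$|\zeta|\le\tfrac\beta2\big(|\langle E_n,H_0\rangle|+\Lambda Ch^{k+1}\big)+o(\tau)\le\tfrac12Ch^{k+1}.$$

This also covers the input of $F^{(0)}_{m+1}$, whose tolerance is larger. Again by Lemma 2.1, the matrices $Z_0$ for the stage values, the right-hand sides and the sums $R_m^{(k)}$ are, respectively,

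$$X(t_n)+o(1),\qquad X'(t_n)+o(1),\qquad-\tfrac12h_m^2\big(X''(t_n)+o(1)\big). \tag{4.10}$$

Their norms exceed the respective tolerances for small $h$. This proves the claim.

A good step is therefore a step of SDC-mBUG for the equation $Z'=F_0(Z,t)$, which has the same exact solution $X$. In the hard case its truncations are exact. In the soft case they are the shrinkages (4.9).

*Hard truncation.* Suppose $Y_n\in\mathcal C$ and $\|E_n\|\le\tau$. Then the step is good, and for small $h$ we have $\tau\le T^{-2}$. Lemma 2.1 for $F_0$, with zero tolerances, gives $\|E_{n+1}\|\le\|E_n\|+O(T^{-2}h^{p+1})$. The accumulated error is $O(h^p/T)$, which is less than $\tau$ for large $T$. By induction all steps are good, proving (a).

*One step with soft truncation.* Consider a good step with $t_{n+1}\le T/2$. Let $y'=F_0(y,t)$ with $y(t_n)=Y_n$. For small $h$, Lemma 2.1 applies with $D\lesssim T^{-2}\le C/T$. We claim that every stage error at level $k$, before or after truncation, has the form

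$$Ch^{k+1}\big(-a_0W_0+a_1W_1+a_2W_2+O(1/T)\big),\qquad a_0,a_2\ge0,\quad|a_j|\lesssim1, \tag{4.11}$$

with the $W_j$ evaluated at $t_n$.

Use (2.5), taking for $\widetilde F$ the untruncated value of $F_0$ from which $F^{(k)}_{m+1}$ was obtained. By (4.9), it lies in the range of $\Pi$. The last term of (2.5) is $o(h^{k+2})$. For $k=0$, the second and third terms are $O(Dh^2)+o(h^2)$, and so belong to the remainder in (4.11).

For $k\ge1$, (4.11) at level $k$ and (4.7) give

$$F_0(X_l^{(k)},t_{n,l})-y'_l=\mathcal A_0(X_l^{(k)}-y_l)=Ch^{k+1}O(1/T).$$

So the third term of (2.5) is $Ch^{k+2}O(1/T)$. By (4.9) and (4.10), up to relative errors $o(1)$, shrinking a right-hand side adds a multiple of $W_1$, and shrinking the sum $R_m^{(k)}$ adds a positive multiple of $W_2$. Including the quadrature error $O(Dh^{P+2})$, we obtain

$$R_m^{(k)}-r_m=Ch^{k+2}\big(a_1W_1+a_2W_2+O(1/T)\big),\qquad a_2\ge0.$$

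Finally, shrinking the stage value increases $a_0$ by at least $1/2$ and at most $O(1)$. Induction on $k$ and $m$ proves (4.11). In particular,

$$E_{n+1}=e^{h\mathcal A_0}E_n+h\tau\big(-a_0W_0+a_1W_1+a_2W_2+O(1/T)\big),\qquad a_0\ge\tfrac12,\quad a_2\ge0.$$

*Accumulation.* By (4.7), $e^{(t-t')\mathcal A_0}W_j(t')=W_j(t)+O(1/T)$ for $t'\le t\le T/2$. If all steps before $t_n\le t_*$ are good, summation gives

$$E_n=\tau\big(-b_0W_0+b_1W_1+b_2W_2\big)(t_n)+O(\tau),\qquad b_0\ge t_n/2,\quad|b_1|\lesssim T,\quad b_2\ge0.$$

Since $W_j(t_n)\perp H_0$, we have $|\langle E_n,H_0\rangle|\lesssim\tau$ with a constant independent of $\beta$. Fix $\beta$ so small that step $n$ is then good. By induction, the representation holds up to $t_*$.

By (4.5), as $T\to\infty$,

$$\|W_0\|^2\to\tfrac12,\qquad\langle W_1,W_0\rangle\to0,\qquad\langle W_2,W_0\rangle\to-\!\int(\varphi')^2<0.$$

Hence $\langle E_n,W_0(t_*)\rangle\le-\tau T/10$ at $t_n=t_*$ for large $T$.

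Continue to the first grid point after $T/2+3\lambda$. By Lemma 4.1(i), the pairing changes by at most $2\Lambda\tau(3\lambda+2h)=0.06\,\tau T+4\Lambda h\tau$. Its modulus therefore remains above $2\Lambda\tau$. The packet $W_0$ is now supported in $d>\omega$, so Lemma 4.1(ii) gives $1+\operatorname{rank}Y_n\ge2^\omega/T^2$. Since $\omega=\beta T/(100\Lambda)$, this proves (b). ∎

## 5 Conclusions and future work

For solutions of exact rank one, large $T$, small steps and small $\delta/C$, the best worst-case rank achievable by SDC-mBUG is exponential in $\kappa=\delta T/C$. This holds up to constants in the exponent and factors polynomial in $T$, $\delta$ and $\log(1/h)$. The damped truncation attains this exponent, while thresholding does not in the settings of Theorem 4.5. The advantage of soft truncation observed in [12] does not extend to all norm-preserving operators: its bias can accumulate in a rank-one error that the flow later spreads over exponentially many singular values.

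Our lower bounds use constructed equations of dimension exponential in $T$, and they do not contradict the experiments in [12]. The upper bound assumes exact rank, a lower bound on the nonzero singular values, and knowledge of $r$, $\delta$ and $T$. It remains open to match the constants in the exponent, to treat approximately low-rank solutions, and to decide whether comparable growth occurs for discretized differential operators.
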